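\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\begin{center}\emph{#1}\end{center}}

\begin{document}

\title{Acquiring information from three experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal with commitment and unlimited funds buys information about a state that is verified later. Her agents are risk-neutral, learn in private at a cost equal to mutual information, and cannot be paid less than zero. We show that: 1) three agents who report in turn and may be recalled can be induced to produce any first-best experiment exactly, for a total rent below the cost of eight nats, whatever the prior, the stakes, and the finite numbers of states and decisions; 2) with two agents, every finite mechanism that achieves the first best leaves a rent growing linearly in the stakes, provided two states have no best decision in common; 3) with $N$ agents who have one turn each, the principal's least possible loss in the symmetric two-state problem is the $\lceil N/2\rceil$-fold logarithm of the stakes, up to an additive constant; and 4) three agents also keep rents bounded, by a constant depending on the cost function and the number of states, for a class of costs that includes neighborhood-based entropy costs.
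\end{abstract}

\section{Introduction}

An expert who cannot be fined must be motivated by rewards, and he can collect some of these rewards by guessing. His employer therefore pays a rent on top of the cost of his research. \cite{CR} study how she should distort his contract, and so his research, to reduce that rent. This paper asks how much of the rent survives when she can also choose how many experts to hire and how they talk to one another.

For a concrete case, take an investor who must pick one of $n$ equally promising ventures. Exactly one of them will pay $Y$, and the others nothing. Research costs one unit of money per nat of mutual information. If she could do the research herself she would earn
\[
W=\log\frac{e^Y+n-1}{n}.
\]
To make a single advisor do the same research she must promise him the full prize $Y$ for a correct pick, which leaves her nothing. We show that with two advisors she keeps at most $\log 2$, however she organizes their work. With three she can keep more than $W-8$.

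Our main result is that the last statement holds in every finite decision problem. Three agents can be made to produce any first-best experiment, with no duplicated research and no negative payment, for its cost plus less than eight. The stakes, the prior, and the size of the problem do not enter the bound. We keep the agents' liability limit from \cite{CR}, but not the principal's, and we impose no capacity constraint.

The result needs both the third agent and the possibility of recalling an agent who has already reported. With two agents, or with any fixed number of agents consulted once each, the principal's loss is unbounded in the stakes even if she is willing to distort the experiment. In the second case we find the rate in the two-state version of the example: every two additional agents replace the loss by its logarithm. In that example no number of agents drives the loss to zero.

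A familiar reason to hire several experts is that one's report is evidence about another's diligence. That reason is absent here, since the state is verifiable and signals are drawn independently given the state. The explanation is a formula for rents. Score each report by the change it causes in the log probability of the true state. An agent must be left the largest expected score that a \emph{saboteur}, who took his place and knew the state, could contrive to lose. A lone saboteur can steer the principal into a confident mistake, and so can lose a great deal. Against one honest colleague he still can, because a disagreement does not reveal who is right. Against two he can be stopped early, by a rule that nobody may second his own motion.

\paragraph{Related literature}

Delegated expertise goes back to \cite{DS}. For one agent who learns flexibly under limited liability, \cite{CR} describe Pareto optimal contracts, while \cite{STV} and \cite{WZ} find the cheapest contract for a given experiment. For a single report, our rent formula is the mutual information case of the latter results.

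The closest work is \cite{BS}, which we cite from its abstract. They pose the problem of procuring an experiment from many rationally inattentive agents by a general dynamic mechanism with state-contingent payments, and our model is of their kind. They find that prediction markets attain the first best when agents are risk-neutral, and that no mechanism approximates it when agents are risk-averse. We measure the gap created by limited liability, and determine the smallest organization that keeps it uniformly bounded. Proposition~\ref{floor} is in the spirit of their negative result. \cite{GM} and \cite{Az} study several experts who draw signals from restricted families, the former with collusion and the latter without a verifiable state.

Our payments start from the logarithmic market scoring rule of \cite{Ha}. That this rule gives no reason to bluff when signals are conditionally independent is due to \cite{Ch}; \cite{GaMi} study such markets with costly signals. The rule itself calls for negative payments, and the question here is how cheaply they can be removed. Three further ideas are borrowed: alternating a guess with its confirmation, from coding with feedback \citep{YI}; masking one faulty component with two sound ones \citep{vN}; and proving impossibility by a play in which either party could be the faulty one \citep{FLM}.

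\section{Model}

There are finite sets of \emph{states} $\Theta$ and \emph{decisions} $D$, a common prior $\pi$ with full support, and an \emph{output function} $y:D\times\Theta\to\mathbb R$. An \emph{experiment} $g$ consists of distributions $(g_\theta)_{\theta\in\Theta}$ on a finite set of signals. Its cost to an agent with belief $\nu$ is the mutual information
\begin{equation}\label{MI}
c(g,\nu)=\min_q\sum_\theta\nu(\theta)\KL(g_\theta\|q),
\end{equation}
where the minimum is attained at the agent's forecast $q=\sum_\theta\nu(\theta)g_\theta$. Logarithms are natural, so the unit of money is the cost of one nat.

For an experiment $p$ whose signals are decisions, we write $p(d|\theta)$ and $p(d)$ for the conditional and total probabilities, $\mu_d$ for the posterior after $d$, and $c(p)$ for $c(p,\pi)$. It is \emph{interior} if $\mu_d$ has full support whenever $p(d)>0$. It is \emph{first-best} if it attains
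\[
W=\max_p\ E_p[y]-c(p).
\]
Every first-best experiment is interior (Theorem~\ref{logit} in the appendix).

A \emph{mechanism} is a finite extensive form with perfect recall, played by $N$ agents. Its chance moves are the principal's lotteries and are independent of the state. Its information sets describe what she tells each agent, so private messages and simultaneous moves are allowed. Hearing these messages is free. At each of his \emph{turns} an agent privately performs an experiment, bears its cost at his current belief, and sends a message. Given the state and the experiment, the signal is independent of the past. At the end the mechanism selects a decision and pays each agent $i$ an amount $b_i\ge0$, which depends on the terminal node and the state.

An agent's \emph{private history} $s$ consists of his information set and his past signals. A strategy assigns to each $s$ an experiment and a message for each signal. Randomization is folded into the signal, which does not change expected cost. The agent's \emph{rent} is his expected payment less his expected costs, with his beliefs computed by Bayes' rule from the strategies played. The mechanism \emph{implements} $p$ if it has a Nash equilibrium in which decisions are distributed according to $p$. We write $R$ for the sum of the rents in that equilibrium. The principal receives expected output less total costs less $R$.

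\paragraph{Histories and waste.}

Fix an equilibrium. A \emph{history} $h$ lists all chance moves, signals, and messages so far. Let $P_\theta(h)$ and $P(h)$ be its probability in state $\theta$ and overall, and let $\mu_h$ be the posterior given $h$. If an agent moves at $h$, let $g_\theta(\cdot|h)$ be his experiment and $\nu_s$ his belief, and put
\[
q(x|h)=\sum_\theta\nu_s(\theta)g_\theta(x|h),\qquad
\bar q(x|h)=\sum_\theta\mu_h(\theta)g_\theta(x|h).
\]
Both $g_\theta$ and $q$ depend on $h$ only through $s$. If $s$ has probability zero we take $\nu_s=\pi$. Along a play, $T_i$ is the set of turns of agent $i$. Inside sums and products over turns, $g_\theta$, $q$, and $\bar q$ are evaluated at the realized history and signal.

Total expected cost is $E\sum_t\log(g_\theta/q)$. By the chain rule it equals
\begin{equation}\label{waste}
c(p)+E\,\KL(\mu_h\|\mu_d)+E\sum_t\KL\big(\bar q(\cdot|h_t)\,\|\,q(\cdot|h_t)\big),
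\end{equation}
where $h$ is the terminal history and $d$ its decision. The implementation is \emph{without waste} if this equals $c(p)$. In that case $\mu_h=\mu_d$ and $\bar q=q$ on the equilibrium path. A mechanism \emph{achieves the first best} if it implements a first-best experiment without waste. The principal then receives $W-R$.

\paragraph{Conversations.}

A \emph{conversation} is a finite tree of public reports. Each node $h$ carries a \emph{posted belief} $\mu_h$ with full support, equal to $\pi$ at the root. Each terminal node carries a decision. Every other node has a speaker and positive probabilities $q(x|h)$ with $\sum_xq(x|h)\mu_{hx}=\mu_h$. The speaker is \emph{honest} if he performs the experiment
\[
g_\theta(x|h)=q(x|h)\,\mu_{hx}(\theta)/\mu_h(\theta)
\]
and reports its signal. When all speakers are honest, posted beliefs are posteriors.

\section{Results}

\paragraph{Summary of results}

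Proposition~\ref{rent} converts the incentive problem into a question about sabotage. Proposition~\ref{three}, the main result, builds a conversation among three agents in which no saboteur can lose much. Propositions~\ref{two} and~\ref{once} show that this cannot be done with two agents or without recall. Proposition~\ref{floor} shows that some rent remains however many agents are hired.

\paragraph{Rents and sabotage}

A \emph{sabotage} $\sigma$ by agent $i$ assigns to each of his private histories a distribution over the signals to which $q$ gives positive probability. Let $E_{\theta,\sigma}$ denote expectation when $i$'s signals are drawn from $\sigma$, the other agents' signals are drawn from $g_\theta$, and messages follow signals as in equilibrium. Call $\log(q/g_\theta)$ the \emph{loss} on a turn, and define
\[
L_i(\theta)=\max_\sigma E_{\theta,\sigma}\sum_{t\in T_i}\log\frac{q}{g_\theta}.
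\]
The choice $\sigma=q$ shows that $L_i(\theta)\ge0$. In a conversation we compute $L_i$ from honest play, and the loss from report $x$ at $h$ is $\log\mu_h(\theta)-\log\mu_{hx}(\theta)$.

\begin{prop}\label{rent}
(a) In any equilibrium of any mechanism, the same histories have positive probability in every state, and agent $i$'s rent is at least $\sum_\theta\pi(\theta)L_i(\theta)$.

(b) For any conversation there are nonnegative payments under which honesty is an equilibrium and each agent $i$'s rent equals $\sum_\theta\pi(\theta)L_i(\theta)$.
\end{prop}

\begin{proof}
(a) Fix $i$, $\theta$, and a sabotage $\sigma$. For a terminal history $h$, let $a(h)$, $a'(h)$, and $\bar a(h)$ be the products over $T_i$ of $g_\theta$, $\sigma$, and $q$. Let $o(h)$ be the product of the state-$\theta$ probabilities of all other moves. Then $oa$ and $oa'$ are probability distributions, and $\bar a>0$ on their supports.

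By perfect recall, $a_\varepsilon=(1-\varepsilon)a+\varepsilon a'$ is also a product of signal probabilities that depend only on $i$'s private history. He may use them as the state-$\theta$ components of his experiments, leaving the other components unchanged. By (\ref{MI}), his costs are at most what they would be if computed with the old forecasts $q$. His gain from this deviation is therefore at least $\pi(\theta)(J(\varepsilon)-J(0))$, where
\[
J(\varepsilon)=\sum_ho(h)a_\varepsilon(h)\Big[b_i(h,\theta)-\log\frac{a_\varepsilon(h)}{\bar a(h)}\Big].
\]
So the right derivative $J'(0)$ is at most zero. It would be $+\infty$ if some $h$ had $o(h)a'(h)>0$ and $a(h)=0$.

Suppose that some history is possible in one state but not in $\theta$, and take a shortest such history $hx$. Then $h$ is possible in $\theta$, and $x$ is a signal of some agent with $g_\theta(x|h)=0<q(x|h)$. For this agent and $\sigma=q$, some terminal continuation has $oa'>0=a$, a contradiction. This proves the first claim.

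Now $J'(0)=\sum_ho(a'-a)[b_i-\log(a/\bar a)]$, since $oa$ and $oa'$ both sum to one. Because $b_i\ge0$, the inequality $J'(0)\le0$ gives
\[
E_{\theta,\sigma}\log(\bar a/a)\le E_{\theta,\sigma}[b_i+\log(\bar a/a)]\le J(0).
\]
The average of $J(0)$ over $\theta$ is the agent's rent.

(b) Define $G_i(h,\theta)$ by backward induction. It is zero at terminal nodes, and elsewhere
\[
G_i(h,\theta)=
\begin{cases}
\max_x\big\{\log\mu_h(\theta)-\log\mu_{hx}(\theta)+G_i(hx,\theta)\big\}&\text{if $i$ speaks at $h$,}\\[2pt]
\sum_xg_\theta(x|h)G_i(hx,\theta)&\text{otherwise.}
\end{cases}
\]
Its value at the root is $L_i(\theta)$. Along a play write $\mu_t=\mu_{h_t}$ and $G_t=G_i(h_t,\theta)$, and pay
\begin{equation}\label{pay}
b_i=\sum_{t\in T_i}\Big[\log\frac{\mu_{t+1}(\theta)}{\mu_t(\theta)}+G_t-G_{t+1}\Big].
\end{equation}
Every term is nonnegative. Telescoping gives
\[
b_i=L_i(\theta)+\sum_{t\notin T_i}(G_{t+1}-G_t)+\sum_{t\in T_i}\log\frac{\mu_{t+1}(\theta)}{\mu_t(\theta)}.
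\]
If the others are honest, the middle sum has mean zero in each state, whatever $i$ does. It remains to show that the last sum, net of costs, has mean at most zero, with equality under honesty.

Let $\nu_t$ be $i$'s belief under an arbitrary strategy. On his own turn, his expected score less his cost is
\begin{equation}\label{drop}
\KL(\nu_t\|\mu_t)-E_t\,\KL(\nu_{t+1}\|\mu_{t+1}),
\end{equation}
where $E_t$ conditions on what he knows. On another agent's turn, $\nu_t$ and $\mu_t$ are updated with the same likelihoods, so (\ref{drop}) is nonnegative by the chain rule. Summing over all turns bounds his expected net score by $\KL(\pi\|\pi)=0$. Under honesty $\nu_t=\mu_t$ and every term is zero.
\end{proof}

\paragraph{Three agents}

\begin{prop}\label{three}
For every interior experiment $p$, some conversation among three agents, with nonnegative payments, implements $p$ without waste and with $R<8$. In particular, in every decision problem a principal with three agents can achieve the first best and receive more than $W-8$.
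\end{prop}

One agent proposes a decision, and the proposal must then pass a series of ever stricter checks. Whoever last supported it sits out the next check, and either of the other two can pass it. A saboteur can therefore neither advance a bad proposal twice in a row nor block a good one.

\begin{proof}
\step{Step 1: the conversation}

Discard decisions with $p(d)=0$ and let $\underline\mu=\min_{d,\theta}\mu_d(\theta)>0$. Choose positive integers $M$ and $M'$ with
\[
10^{-M}\le\underline\mu/100,\qquad 16^{-M'}\log(1/\underline\mu)\le1/5.
\]
Put $\eta_k=10^{-k}$ and $\delta_k=100^{-k}$. Put $\lambda_k=\delta_{k+1}/2$ for $k<M$ and $\lambda_M=0$.

Every node carries \emph{weights} $z\in\Delta(D)$ and the posted belief $\mu^z=\sum_dz(d)\mu_d$. At the root $z(d)=p(d)$. The conversation runs in phases, whose \emph{proposers} are agents $1,2,3,1,2,3,\dots$ in order. Consider a phase that begins with weights $z$.

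\emph{Proposal.} The proposer reports $d$ with probability $q(d)=z(d)$. For the rest of the phase the weights have the form $(1-f)1_d+fz$, so the posted belief is
\[
\mu=(1-f)\mu_d+f\mu^z.
\]
We call $f$ the \emph{doubt}. Initially $f=\delta_1$, and the proposer is the \emph{sponsor}.

\emph{Levels $k=1,\dots,M$.} The two agents other than the sponsor vote, in the order of their labels, until one says yes. That agent becomes the sponsor and the next level begins. If both say no, the proposal is \emph{rejected} and a new phase begins from the current weights. A vote at level $k$ has
\[
q(\text{yes})=(1-f)(1-\eta_k)+f\lambda_k.
\]
The doubt becomes $f\lambda_k/q(\text{yes})$ after yes and $f(1-\lambda_k)/q(\text{no})$ after no. A yes at level $M$ makes the doubt zero and ends the conversation with decision $d$.

\emph{Closing report.} After $3M'$ rejected phases, agent 1 reports $d$ with probability $z(d)$, where $z$ denotes the current weights. The weights become $1_d$ and $d$ is taken.

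Under $q$ the weights form a martingale that ends at $1_d$ when $d$ is taken. So this is a conversation, decision $d$ has probability $p(d)$, and it is taken at belief $\mu_d$. By (\ref{waste}), honest play produces $p$ without waste. By Proposition~\ref{rent}(b), it suffices to show that $\sum_iL_i(\theta)<8$ for each $\theta$.

\step{Step 2: doubt within a phase}

Fix $\theta$, an agent $i$, and a sabotage by $i$. In Steps 2--4, expectations are $E_{\theta,\sigma}$ conditional on the history at the start of a phase.

Let $\varphi=f\mu^z(\theta)/\mu(\theta)\in[0,1]$ be the doubt conditional on $\theta$. Substitution gives
\[
g_\theta(\text{yes})=(1-\varphi)(1-\eta_k)+\varphi\lambda_k,
\]
and $\varphi$ becomes $\varphi\lambda_k/g_\theta(\text{yes})$ after yes and $\varphi(1-\lambda_k)/g_\theta(\text{no})$ after no. Hence
\begin{equation}\label{no}
\eta_k\le q(\text{no})\le\eta_k+f,\qquad \eta_k\le g_\theta(\text{no})\le\eta_k+\varphi.
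\end{equation}
A no multiplies each of $f$ and $\varphi$ by a factor between $1$ and $1/\eta_k$, and a yes raises neither.

By induction, $f\le\delta_k$ at the first vote of level $k$ and $f\le\delta_k/\eta_k=\eta_k$ at the second. Indeed, these bounds give $f\le0.1<0.81\le q(\text{yes})$, so a yes leaves doubt at most $\lambda_k\le\delta_{k+1}$.

Let $\varphi_k$ be the value of $\varphi$ when level $k$ begins. Let $A_k$ be the event that this level is reached with an honest sponsor, and $A_k'$ the event that it is reached with the saboteur as sponsor. We claim that
\begin{equation}\label{doubt}
E[\varphi_k1_{A_k}]\le\delta_k.
\end{equation}
For $k=1$, either $A_1$ is empty or the proposer is honest. In the second case proposal $d$ has probability $z(d)\mu(\theta)/\mu^z(\theta)$, and multiplying by $\varphi_1$ gives $z(d)\delta_1$. These terms sum to $\delta_1$. For $k>1$, at an honest vote of level $k-1$ the probability of yes times the resulting value of $\varphi$ is at most $\lambda_{k-1}=\delta_k/2$. There are at most two such votes. This proves (\ref{doubt}).

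The saboteur votes at level $k$ only on $A_k$. Let $\tilde\varphi_k$ be the value of $\varphi$ when he does, and zero if he does not. If he votes first, $\tilde\varphi_k=\varphi_k$. If he is second in line he votes only after an honest no, and $\tilde\varphi_k$ has conditional mean $\varphi_k(1-\lambda_k)$. Since a yes does not raise $\varphi$, we obtain
\begin{equation}\label{doubt2}
E[\varphi_{k+1}1_{A'_{k+1}}]\le E\tilde\varphi_k\le\delta_k,
\end{equation}
where $A'_{M+1}$ is empty.

\step{Step 3: the saboteur's votes lose less than $1/4$ per phase}

We bound the positive parts of his losses. For $k<M$ we have $q(\text{yes})\le1-\eta_k$, while the inequality of arithmetic and geometric means gives $g_\theta(\text{yes})\ge(1-\eta_k)\lambda_k^{\varphi}$. A yes therefore loses at most $\tilde\varphi_k\log(1/\lambda_k)$. By (\ref{doubt2}), the expected total of these losses is at most
\[
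\sum_{k\ge1}100^{-k}\log(2\cdot100^{k+1})=\frac{\log200}{99}+\frac{100\log100}{99^2}<0.101.
\]
A yes at level $M$ loses $\log(\mu(\theta)/\mu_d(\theta))\le f/\underline\mu\le\eta_M/\underline\mu\le0.01$.

By (\ref{no}), a no loses at most $\log(1+f/\eta_k)$. This is at most $\eta_k$ if he votes first. If he is second in line it is at most $\log2$, and he gets to vote with probability at most $\eta_k+\varphi_k$. So the expected loss from a no at level $k$ is at most $E[(\eta_k+\varphi_k)1_{A_k}]\le\eta_k+\delta_k$. These bounds sum to at most $1/9+1/99<0.122$. The three contributions total less than $1/4$.

\step{Step 4: an honest proposal is rejected with probability less than $1/4$}

On $A_k$, rejection at level $k$ needs a no from the honest voter, who votes when $\varphi\le\varphi_k/\eta_k$. On $A_k'$ it needs a no from the first voter, who is honest and votes when $\varphi=\varphi_k$. By (\ref{no}) and (\ref{doubt}),
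\begin{equation}\label{reject}
\Pr(\text{rejection at level }k)\le\eta_k+\delta_k/\eta_k+E[\varphi_k1_{A_k'}].
\end{equation}
If the proposer is honest then $A_1'$ is empty. By (\ref{doubt2}), the sum over $k$ is then at most $1/9+1/9+1/99<1/4$.

\step{Step 5: adding up}

By Step 4, a phase preceded by $m$ phases with honest proposers is reached with probability at most $4^{-m}$. When $i$ is the saboteur, the expected number of phases with honest proposers is thus at most $4/3$. The expected number in which he proposes is at most
\[
\sum_{m\ge0}4^{-(i-1)-2m}=\frac{16}{15}\,4^{-(i-1)},
\]
and these numbers sum over $i$ to $7/5$. A proposal loses at most $\log100$, because it leaves $\mu\ge\delta_1\mu^z$. The closing report loses at most $\log(1/\underline\mu)$ and is reached with probability at most $16^{-M'}$. Therefore
\[
\sum_iL_i(\theta)\le\frac75\log100+\frac14\Big(3\cdot\frac43+\frac75\Big)+\frac15<6.448+1.35+0.2<8.\qedhere
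\]
\end{proof}

\paragraph{Two agents}

For distinct states $\theta$ and $\theta'$, define
\[
\omega(\theta,\theta')=\sum_{d:\,p(d)>0}\frac{p(d|\theta)p(d|\theta')}{p(d)},
\]
\[
\Gamma(\theta,\theta')=\max_dy(d,\theta)+\max_dy(d,\theta')-\max_d\{y(d,\theta)+y(d,\theta')\}.
\]
The first number is small when $p$ tells the two states apart. The second measures the stakes in doing so. It scales with $y$, and it is positive exactly when the two states have no best decision in common.

\begin{prop}\label{two}
Let a mechanism with two agents implement $p$, and assume that either there is no waste or there are only two states. Then, with $L=L_1+L_2$, for all $\theta\ne\theta'$,
\begin{equation}\label{twobound}
L(\theta)+L(\theta')\ge2\log\frac1{\omega(\theta,\theta')}.
\end{equation}
In particular, every mechanism with two agents that achieves the first best has
\[
R\ge2\min\{\pi(\theta),\pi(\theta')\}\big[\Gamma(\theta,\theta')+\log(\pi(\theta)\pi(\theta'))\big].
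\]
\end{prop}

\begin{proof}
Let $\hat P$ be the distribution of play when agent 1 draws his signals from $g_\theta$ and agent 2 draws his from $g_{\theta'}$. By Proposition~\ref{rent}(a), this play stays on the equilibrium path. It is a sabotage by agent 1 in state $\theta'$, and also a sabotage by agent 2 in state $\theta$. For every terminal history on the path,
\[
\frac{P_\theta(h)P_{\theta'}(h)}{P(h)}=\hat P(h)\prod_{t\in T_1}\frac{g_{\theta'}}{\bar q}\prod_{t\in T_2}\frac{g_\theta}{\bar q}.
\]
Summing over $h$ and using Jensen's inequality gives
\begin{equation}\label{hybrid}
\log\frac{\pi(\theta)\pi(\theta')}{E[\mu_h(\theta)\mu_h(\theta')]}\le\hat E\sum_{t\in T_1}\log\frac{\bar q}{g_{\theta'}}+\hat E\sum_{t\in T_2}\log\frac{\bar q}{g_\theta}.
\end{equation}
We claim that the left side is at least $\log(1/\omega)$ and the right side is at most $L_1(\theta')+L_2(\theta)$. Exchanging the two states and adding then gives (\ref{twobound}).

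Note that $\omega=E[\mu_d(\theta)\mu_d(\theta')]/(\pi(\theta)\pi(\theta'))$. Without waste we have $\mu_h=\mu_d$ and $\bar q=q$, and both claims follow at once.

With two states, the first claim follows from the concavity of $v(1-v)$. For the second, we show that replacing $\bar q$ by $q$ cannot lower the right side of (\ref{hybrid}). Fix a private history $s$ of agent 1. His own past signal probabilities are the same for all histories $h$ consistent with $s$, so $\hat P$ and $P_{\theta'}$ induce the same distribution of $h$ given $s$. Under this distribution the odds $\mu_h(\theta)/\mu_h(\theta')$ have mean $\nu_s(\theta)/\nu_s(\theta')$. For his experiment at $s$, the function
\[
v\mapsto\sum_xg_\theta(x)\log\big(vg_\theta(x)+(1-v)g_{\theta'}(x)\big)
\]
is concave on $[0,1]$ and largest at $v=1$. It is therefore nondecreasing, and so it is also concave as a function of the odds $v/(1-v)$. Jensen's inequality gives $\hat E[\log\bar q\,|\,s]\le\hat E[\log q\,|\,s]$. Agent 2 is symmetric.

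Finally, let $p$ be first-best. Theorem~\ref{logit} gives $Z(\theta)\ge\pi(\theta)\max_de^{y(d,\theta)}$, so
\[
\omega(\theta,\theta')=\sum_dp(d)\frac{e^{y(d,\theta)+y(d,\theta')}}{Z(\theta)Z(\theta')}\le\frac{e^{-\Gamma(\theta,\theta')}}{\pi(\theta)\pi(\theta')}.
\]
Combine this with (\ref{twobound}), Proposition~\ref{rent}(a), and $L\ge0$.
\end{proof}

\paragraph{Agents who are consulted once}

Let $\ell(x)=\log(1+x)$, and let $\ell^j$ be its $j$-fold iterate, with $\ell^0(x)=x$. For interior $p$, let $\Lambda$ be the largest value of $\log(\mu_d(\theta)/\mu_{d'}(\theta))$ over states and over decisions of positive probability.

\begin{prop}\label{once}
Let $N$ be $2j+1$ or $2j+2$, and consider mechanisms in which each of the $N$ agents has at most one turn along any play.

(a) Every interior $p$ can be implemented without waste and with $R\le\ell^j(\Lambda)+7$.

(b) If $D=\Theta$ consists of two equally likely states and the decision differs from the state with probability $\varepsilon$, then $R\ge\ell^j(\log(1/\varepsilon))-4$.
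\end{prop}

For the symmetric two-state experiment with error $\varepsilon\le1/2$ we have $\Lambda\le\log(1/\varepsilon)$, so the bounds determine the least rent to within $11$ for every $N$.

\begin{proof}
When an agent has one turn, his best sabotage picks the signal with the largest loss. So
\begin{equation}\label{oneshot}
\sum_{i,\theta}\pi(\theta)L_i(\theta)=E\sum_tr(g_t,\nu_t),\qquad
r(g,\nu)=\sum_\theta\nu(\theta)\log\frac{\nu(\theta)}{\min_x\nu_x(\theta)}.
\end{equation}
Here $g_t$ and $\nu_t$ are the mover's experiment and belief, and $\nu_x$ is the posterior from $\nu$ after a signal $x$ of positive probability.

\step{Step 1: the upper bound}

We build a conversation with a new speaker at each turn, using weights as in the proof of Proposition~\ref{three}. Its rent is given by (\ref{oneshot}). To \emph{resolve} some weights is to continue from them, as a martingale, to unit vectors. Let $F_0=\max\{1,\Lambda\}$ and $F_{j+1}=1+\log(25F_j)$. We prove by induction:
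\begin{itemize}
\item[(A$_j$)] Any weights can be resolved in $2j+1$ turns for rent at most $F_j$.
\item[(B$_j$)] If $0<f\le1/(25F_j)$, the weights $(1-f)1_d+fz$ can be resolved in $2j+2$ turns for rent at most $5\sqrt{fF_j}$.
\end{itemize}
A closing report gives (A$_0$). A proposal that leaves doubt $1/(25F_j)$ has $r\le\log(25F_j)$, so (B$_j$) implies (A$_{j+1}$).

For (B$_j$), use one turn to move the doubt up to $f^+=\sqrt{fF_j}\in(f,1/5]$ or down to $f^-$, where $f^-=f/(25F_{j-1})$ if $j\ge1$ and $f^-=0$ if $j=0$. Both resulting beliefs are, state by state, at least
\[
(1-f^+)\big[(1-f)\mu_d+fe^{-F_j}\mu^z\big].
\]
For $j\ge1$ this holds because $f^-\ge fe^{-F_j}$, and for $j=0$ because $\mu_d\ge e^{-F_0}\mu^z$. The log-sum inequality then gives
\[
r\le-\log(1-f^+)+fF_j\le3f^+.
\]
The upward move has probability at most $f/f^+$. Following it by (A$_j$) adds at most $fF_j/f^+=f^+$. After the downward move nothing remains if $j=0$, and otherwise (B$_{j-1}$) adds at most $\sqrt f\le f^+$. This proves (B$_j$).

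Apply (A$_j$) to the weights $p(\cdot)$. Since $1+\log(25(x+7))\le7+\ell(x)$ for $x\ge0$, induction gives $F_j\le\ell^j(\Lambda)+7$.

\step{Step 2: with two states, concealing the past does not help}

Identify a belief with the probability $v$ of the first state. Then
\[
r(g,v)=v\log(v+(1-v)A)+(1-v)\log(1-v+vA'),
\]
where $A,A'\ge1$ are the largest likelihood ratios of $g$ in the two directions. The first term is $v$ times a concave nonincreasing function, so it is concave. The second is concave by symmetry.

Let $v_t$ be the posterior given the whole history after $t$ turns, padding the play with uninformative turns until there are $2j+2$. Let $r_t=r(g_t,v_{t-1})$. The mover's belief is the mean of the whole-history posterior given his private history. Proposition~\ref{rent}(a), (\ref{oneshot}), and concavity therefore give $R\ge E\sum_tr_t$.

\step{Step 3: two turns gain at most one exponential}

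Put $m_t=v_t(1-v_t)$, and let $E_t$ condition on the whole history just before turn $t+1$. Write $v=v_t$. Let $ve^{-a}$ and $(1-v)e^{-a'}$ be the smallest possible values of $v_{t+1}$ and $1-v_{t+1}$. Then $a,a'\ge0$ and $r_{t+1}=va+(1-v)a'$. Bounding either factor of $m_{t+1}$ by its smallest value gives
\begin{equation}\label{m1}
E_tm_{t+1}\ge m_te^{-\min\{a,a'\}}\ge m_te^{-r_{t+1}}.
\end{equation}
For $0<x_0\le x\le1$ we have $\log(1/x)\le(1-x)(1+\log(1/x_0))$, because $x\log(1/x)\le1-x$. Hence
\[
E_t\log\frac1{m_{t+1}}\le1+(1-v)\Big(a+\log\frac1v\Big)+v\Big(a'+\log\frac1{1-v}\Big).
\]
At $t=0$ we have $v=1/2$, and the right side is at most $2+r_1$. For any $t$, multiplying by $m_t$ gives
\begin{equation}\label{m2}
m_t\,E_t\log\frac1{m_{t+1}}\le\frac14+\log2+r_{t+1}\le1+r_{t+1}.
\end{equation}

Let $\zeta_k=\log(1/Em_{2k})$ and $\rho_k=E[r_{2k-1}+r_{2k}]$. By (\ref{m1}) and Jensen's inequality, $\zeta_1\le2+\rho_1$. For $t=2k$, use (\ref{m1}) and $m_t\le1$, then Jensen's inequality with weights $m_t/Em_t$, and then (\ref{m2}):
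\[
Em_{t+2}\ge E\big[m_t\,e^{\log m_{t+1}-r_{t+2}}\big]\ge(Em_t)\exp\Big(-\frac{1+\rho_{k+1}}{Em_t}\Big).
\]
Thus $\zeta_{k+1}\le(2+\rho_{k+1})e^{\zeta_k}$. With $\tau_k=\sum_{l>k}\rho_l$, it follows that
\[
\ell(\zeta_{k+1}+2+\tau_{k+1})\le\zeta_k+\log(5+\tau_k)\le\zeta_k+2+\tau_k.
\]
Iterating gives $\ell^j(\zeta_{j+1})\le\zeta_1+2+\tau_1\le R+4$. Any decision taken at belief $v$ is wrong with probability at least $v(1-v)$, so $\zeta_{j+1}\ge\log(1/\varepsilon)$.
\end{proof}

\paragraph{Any number of agents}

More agents can improve the uniform bound of Proposition~\ref{three} by at most a constant factor.

\begin{prop}\label{floor}
Let $D=\Theta$ consist of two equally likely states. If a mechanism with any number of agents matches the decision to the state with probability at least $3/4$, then $R>1/200$.
\end{prop}

\begin{proof}
Let $Q$ be the distribution of play when all signals are drawn from $q$. Fix $\theta$, put $U=\sum_iL_i(\theta)$, and take expectations under $P_\theta$. Let $X_{i,t}$ be the product of $\sqrt{q/g_\theta}$ over $i$'s turns before $t$, and let $X_i$ be its final value. The sabotage $\sigma=q$ by $i$ alone induces the distribution $X_i^2P_\theta$, so
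\[
\KL(X_i^2P_\theta\|P_\theta)=E\sum_{t\in T_i}X_{i,t}^2\,\KL\big(q(\cdot|h_t)\,\|\,g_\theta(\cdot|h_t)\big)\le L_i(\theta).
\]
By the Hellinger bound in the appendix, $2(1-EX_i)=E(X_i-1)^2\le L_i(\theta)$.

The process $X_{i,t}$ is a supermartingale. In its Doob decomposition, the decreasing part has expected size $1-EX_i\le L_i(\theta)/2$. The martingale part has variance at most $L_i(\theta)$, by the Hellinger bound applied at each turn. The martingale parts of different agents are orthogonal, since they move at different turns. Hence $E|\sum_i(X_i-1)|\le\sqrt U+U/2$.

For numbers $x_i>-1$ we have $1-\prod_i(1+x_i)\le|\sum_ix_i|+4\sum_ix_i^2$. This is trivial if $\sum_ix_i^2\ge1/4$, and otherwise follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The total variation distance between $P_\theta$ and $Q$ is therefore
\[
E\Big(1-\prod_iX_i^2\Big)_+\le2E\Big(1-\prod_iX_i\Big)_+\le2\sqrt U+9U.
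\]
The distributions of play in the two states are at distance at least $1/2$, and the two values of $U$ sum to at most $2R$. So $1/2\le4\sqrt R+18R$, which fails for $R\le1/200$.
\end{proof}

\section{Three agents under different costs}

Let $H$ be convex, continuous, and homogeneous of degree one on $\mathbb R^\Theta_+$, and twice continuously differentiable in the interior. In this section the cost is
\[
c(g,\nu)=E[H(\nu_x)]-H(\nu),
\]
where $\nu_x$ is the posterior. As in \cite{CR}, the \emph{information cost matrix} is
\[
K(\theta,\theta',\mu)=\mu(\theta)\mu(\theta')\frac{\partial^2H(\mu)}{\partial\mu(\theta)\,\partial\mu(\theta')}.
\]
Its rows sum to zero, and a negative entry means that learning about the two states is complementary.

\begin{prop}\label{general}
Assume that
\begin{itemize}
\item $c(g,\nu)$ is concave in $\nu$ for each experiment $g$;
\item $-\bar K\min\{\mu(\theta),\mu(\theta')\}\le K(\theta,\theta',\mu)\le0$ for all $\theta\ne\theta'$ and all interior $\mu$.
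\end{itemize}
Then three agents, with nonnegative payments, can implement any interior $p$ at total cost $c(p)$ and with $R\le C\bar K|\Theta|^2$, where $C$ is a universal constant.
\end{prop}

Both assumptions hold for the neighborhood-based costs of \cite{HW} built from Shannon entropy. These are $\sum_jw_j\nu(B_j)I_j$, where $w_j\ge0$ and $I_j$ is mutual information conditional on the neighborhood $B_j\subseteq\Theta$. Each term is the perspective of a concave function of the belief. It contributes $-w_j\mu(\theta)\mu(\theta')/\mu(B_j)$ to $K$ when $B_j$ contains both states, so we may take $\bar K=\sum_jw_j$.

\begin{proof}
We use the conversation of Proposition~\ref{three}. Below, $C$ denotes a universal constant that may change from line to line.

\step{Step 1: incentives}

In the proof of Proposition~\ref{rent}(b), replace the score $\log\mu(\theta)$ by $S(\mu,\theta)=\partial H(\mu)/\partial\mu(\theta)$, and replace $\KL$ by
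\[
D_H(\nu\|\mu)=H(\nu)-\sum_\theta\nu(\theta)S(\mu,\theta)\ge0.
\]
Only the appeal to the chain rule needs a new argument. On another agent's turn, with experiment $g$, regard $E\,D_H(\nu_x\|\mu_x)-D_H(\nu\|\mu)$ as a function of the deviator's belief $\nu$. It is $c(g,\nu)$ less a linear function, so it is concave. Each of its two terms is nonnegative, and is zero and differentiable at $\nu=\mu$. So its value and derivative vanish there, and it is nowhere positive.

Hence honesty is an equilibrium, and each rent is the prior average of the saboteur's largest expected loss, now measured by $S$. Under honesty the costs telescope to $c(p)$.

\step{Step 2: reduction to pairs of states}

Fix $\theta$ and move the belief along the segment from $\mu$ to $\mu_x$. Each ratio $\varrho_{\theta'}=\mu(\theta')/\mu(\theta)$ changes monotonically. Since the rows of $K$ sum to zero,
\[
-dS(\mu,\theta)=\sum_{\theta'\ne\theta}\frac{|K(\theta,\theta',\mu)|}{\mu(\theta)}\,d\log\varrho_{\theta'},
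\qquad
\frac{|K(\theta,\theta',\mu)|}{\mu(\theta)}\le\frac{2\bar K\varrho_{\theta'}}{1+\varrho_{\theta'}}.
\]
Integrating, the loss from report $x$ is at most
\[
2\bar K\sum_{B}\Big(\log\frac{q_B(x)}{g_\theta(x)}\Big)_+,
\]
where $B$ ranges over the pairs $\{\theta,\theta'\}$ and $q_B$ is the honest forecast conditional on $B$. We show that for each $B$ these positive parts, summed over the saboteur's turns, have mean at most $C(1+\log(1/\pi(\theta)))^2$. This suffices, because $x(1+\log(1/x))^2$ is bounded on $(0,1]$.

\step{Step 3: the bound for a pair}

Consider a phase that starts from $\mu^z$, and put $V=\log(1/\mu^z(\theta))$. At the proposal $q_B\le e^Vq$, so it contributes at most $V+\log100$.

At a vote $q_B(\text{yes})\le1-\eta_k$, so the earlier bound for a yes below level $M$ still applies. A yes at level $M$ contributes at most $-\log(1-\varphi)\le f/((1-f)\underline\mu)\le1/90$.

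The doubt conditional on $B$ is $f\mu^z(B)/\mu(B)\le e^V\varphi$. So a no contributes at most $\log(1+e^V\tilde\varphi_k/\eta_k)$. By (\ref{doubt2}) and Jensen's inequality its mean is at most $\log(1+e^V\eta_k)$. Summing over $k$, the phase contributes at most $C(1+V)^2$ in expectation.

A phase rejected at level $k$ ends with $f\ge\delta_1\lambda_1\cdots\lambda_{k-1}$, so it raises $V$ by at most $Ck^2$. For $k\ge2$, (\ref{doubt2}) and (\ref{reject}) bound the probability of such a rejection by $3\eta_k$, whoever proposed. The increases in $V$ thus have fourth moments at most $C$. Let $V_n$ be the value in phase $n$, or zero if that phase is not reached. Then $\|1+V_n\|_4\le V_1+Cn$. The probability of reaching phase $n$ falls geometrically, so the Cauchy--Schwarz inequality bounds the total over phases by $C(1+V_1)^2$, where $V_1=\log(1/\pi(\theta))$. The closing report adds at most $2\cdot16^{-M'}\log(1/\underline\mu)\le2/5$.
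\end{proof}

\section{Guessing the state: an example}

Return to mutual information and to the investor of the introduction. Here $D=\Theta$ has $n\ge2$ equally likely elements, and $y(d,\theta)$ is $Y>0$ if $d=\theta$ and zero otherwise.

\step{First-best mechanisms}

By Theorem~\ref{logit}, strict concavity, and symmetry, the first-best experiment is
\[
p(d|\theta)=\frac{e^{y(d,\theta)}}{e^Y+n-1},\qquad\text{and}\qquad e^W=\frac{e^Y+n-1}n.
\]
A single report with this distribution has $L_1(\theta)=W$, which leaves the principal nothing. With two agents,
\[
\omega(\theta,\theta')=\frac{n(2e^Y+n-2)}{(e^Y+n-1)^2}\le2e^{-W}.
\]
Averaging (\ref{twobound}) over pairs of states gives $R\ge W-\log2$, so she keeps at most $\log2$. With three agents she can keep more than $W-8$.

\step{Second-best mechanisms}

Now let $n=2$ and $Y\ge3$, and let the principal implement any experiment, with or without waste. Her \emph{shortfall} is $W$ less her payoff. Its infimum over each class of mechanisms satisfies the following bounds.

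\begin{center}
\begin{tabular}{l|cc}
Mechanisms & At least & At most\\\hline
One or two agents & $\log Y-2$ & $\ell(Y)+9$\\
$N$ agents, one turn each & $\ell^{\lceil N/2\rceil}(Y)-5$ & $\ell^{\lceil N/2\rceil}(Y)+9$\\
Three or more agents & $1/200$ & $8$
\end{tabular}
\end{center}

To check the lower bounds, let $\varepsilon$ be the error probability. Since $W\ge Y-\log2$, the shortfall is at least $Y\varepsilon-\log2+R$. By (\ref{waste}) it is also at least $R$. In the first row, $\omega\le4\varepsilon$ gives $R\ge\log(1/(4\varepsilon))$, and $Y\varepsilon+\log(1/(8\varepsilon))\ge1+\log(Y/8)$. In the second, use Proposition~\ref{once}(b), the inequality $\ell(Y)\le\log(1/\varepsilon)+Y\varepsilon$, and the fact that $\ell^j$ is increasing with slope at most one. In the third, use Proposition~\ref{floor} if $\varepsilon\le1/4$, and $Y/4-\log2>1/200$ otherwise.

For the first two upper bounds, apply Proposition~\ref{once}(a) to the symmetric experiment with $\varepsilon=1/(2+Y)$. It has $\Lambda=\ell(Y)$ and, since $W\le Y$, sacrifices at most $1+\log2$ of surplus. The last upper bound is Proposition~\ref{three}.

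\section{Discussion}

\subsection{The form of the payments}

For one agent making one first-best report, (\ref{pay}) is $y(d,\theta)-\min_{d'}y(d',\theta)$, where the minimum runs over the decisions in use. This is the first-best contract of \cite{CR}: output less a state-dependent transfer that brings the lowest payment to zero. In a conversation, the transfer becomes a reserve $G_i$ that is revised after every report. A colleague's report changes it by a fair bet, conditional on the state. The agent therefore holds a large reserve only in the rare histories where he needs one, and the principal pays only its expected value.

\subsection{Limits of the results}

We show that honesty is an equilibrium, not that it is the only one, and we do not address collusion. Payments may exceed output on some plays, so the upper bounds use the principal's unlimited liability. The lower bounds continue to hold if her liability is limited. For mechanisms with waste, the two-agent bound is proved only for two states. Lower bounds are proved only for mutual information.

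The constant eight has not been optimized. In the example it improves on the one-agent first-best contract as soon as $W>8$. It improves on the one-agent second-best contract, whose shortfall is logarithmic, only at very large stakes. The best constant for three agents lies between $1/200$ and $8$.

\section{Conclusion}

With mutual information costs, the rent due to limited liability is governed by what an informed saboteur could lose in an agent's place. With one or two agents, or without recall, this amount is unbounded as the principal demands more precise information. Three agents who check one another in turn hold it below a universal constant while producing exactly the first-best experiment.

\appendix

\section{Results used in the proofs}

\begin{thm}[\citealp{MM}; \citealp{CDL}]\label{logit}
Under mutual information costs,
\[
W=\max_{z\in\Delta(D)}\sum_\theta\pi(\theta)\log\sum_dz(d)e^{y(d,\theta)}.
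\]
If $p$ is first-best, then $z=p(\cdot)$ attains this maximum. Moreover, with $Z(\theta)=\sum_dp(d)e^{y(d,\theta)}$, every $d\in D$ satisfies
\[
p(d|\theta)=\frac{p(d)e^{y(d,\theta)}}{Z(\theta)}\quad\text{for all }\theta,
\qquad
\sum_\theta\pi(\theta)\frac{e^{y(d,\theta)}}{Z(\theta)}\le1.
\]
\end{thm}

We also use three standard facts about $\KL(q\|g)=\sum_xq(x)\log(q(x)/g(x))$. The \emph{chain rule} says that the divergence between two joint distributions is the divergence between their first marginals plus the expected divergence between their conditionals. The \emph{log-sum inequality} says that, for positive numbers,
\[
(a+a')\log\frac{a+a'}{b+b'}\le a\log\frac ab+a'\log\frac{a'}{b'}.
\]
Both are in \citet[Chapter~2]{CT}. The \emph{Hellinger bound}
\[
\sum_x\big(\sqrt{q(x)}-\sqrt{g(x)}\big)^2\le\KL(q\|g)
\]
follows from $\log(q/g)\ge2(1-\sqrt{g/q})$.

\end{document}
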